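# An inverse-square law for cutting and shorting on the square grid with i.i.d. conductances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In affine routing games with a fixed equilibrium support, the benefit of widening a road depends on the effective resistance of that road in an associated resistor network. This resistance can be bounded locally, by cutting or shorting the network at distance $d$. We ask how much heterogeneity of the roads can degrade these bounds, and answer the question for the square grid with independent, identically distributed conductances. The expected gap between the two bounds, multiplied by the conductance of the link, lies between $1/(50d^2)$ and $A/d^2$, where $A$ is an absolute constant. This holds at every distance and for every law on $(0,\infty)$, with no ellipticity or moment condition. The proof combines a Russo–Seymour–Welsh theorem for effective conductances, with constants independent of the law, and a deterministic estimate for planar harmonic functions. We deduce uniform error bounds for single-link network design and for random spanning trees on such grids.

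## 1 Introduction

A planner who can widen one road of a congested network needs to compare the effect of all possible interventions. Cianfanelli, Como, Ozdaglar and Parise [8] showed that, for affine delays and an unchanged equilibrium support, this comparison reduces to computing the effective resistance of every link of a resistor network. They approximate each resistance by cutting and shorting the network at distance $d$ from the link, and prove that the gap between the resulting bounds vanishes on recurrent networks. On the square grid with unit conductances they observe numerically a decay of order $1/d^2$, and they propose the analysis at finite $d$ as future work.

Roads have different capacities, and the square grid with unit conductances does not describe them well. When the conductances span many orders of magnitude, the current concentrates on long irregular paths and the network resembles a critical percolation cluster. One might then expect either a worse exponent, or a rate $1/d^2$ that sets in only beyond a distance that grows with the disorder.

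In this work we show that neither happens for i.i.d. conductances on the square grid. Our main result (Theorem 1) states that the normalized gap, which controls the error of the algorithm in [8], has expectation of order $1/d^2$, *with constants that do not depend on the law*. Two further results lead to it. Theorem 2 compares the conductances of a rectangle in its short and long directions, again uniformly over all i.i.d. laws. Theorem 3 is deterministic, and bounds the total gap in a box by the number of disjoint insulating barriers in sixteen surrounding rectangles.

To our knowledge, the only rate previously available for all laws is $O(1/d)$. It follows from the description of the gap by harmonic functions and a count of boundary nodes, as in [5]. For uniformly elliptic conductances, optimal annealed Green's function estimates are known [19], with constants depending on the contrast. High-contrast homogenization [3, 4] applies beyond a length scale that grows with the contrast, while Theorem 1 also covers all distances below that scale. The gap is also the difference between the free and wired probabilities that a link belongs to a random spanning tree. Random conductances interpolate between the uniform and the minimal spanning tree [18]. Crossing estimates for those two extreme cases were proved, by separate arguments, in [2].

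Russo–Seymour–Welsh (RSW) theorems for connectivity hold in great generality [16, 21]. They do not apply directly to conductances, because every gluing of paths loses a constant factor. Versions for resistances were obtained for exponentials of Gaussian fields [6, 11], using Gaussian concentration or approximate conformal invariance, and precise resistance estimates for critical percolation are in [10].

We borrow several ideas. The calculus of path families follows [6], Lemma 2 is a block argument in the spirit of [13], and Lemma 4 adapts the gluing construction of Tassion [21]. Lemma 3 combines the exclusion of straight runs [1] with the chaining of slanted crossings [7]. Lemma 7 is inspired by dimension counts for harmonic functions [9, 15]. The new ingredients are a bootstrap between the grid and its dual that uses a bounded number of gluings, and the reduction of the gap to disjoint barriers.

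Section 2 formulates the problem, and Section 3 gives the main result and its consequences. Sections 4 and 5 present its probabilistic and deterministic parts, and Section 6 concludes. The longer proofs are in the appendices.

### 1.1 Notation

Let $\Lambda_n=[-n,n]^2\cap\mathbb Z^2$, and let $\mathcal L_n$ be the set of links with both endpoints in $\Lambda_n$. We write $\nabla_l h$ for the increment of $h$ along an arbitrarily oriented link $l$. The *dual grid* is $\mathbb Z^2+(\frac12,\frac12)$, and $l^*$ is the dual link crossing $l$. If $l$ has conductance $W_l$, then $l^*$ has conductance $W_{l^*}=1/W_l$. A star marks quantities computed on the dual grid. Side lengths of rectangles are integers.

## 2 Model and problem formulation

Consider a resistor network with conductances $W_l\in(0,\infty)$, and let $r_l$ be the effective resistance between the endpoints of $l$.

**Definition 1 (Cutting, shorting and gap [8]).** Let $d\ge1$, and call a node *far* if its graph distance from both endpoints of $l$ exceeds $d$. Let $r_l^{U_d}$ be the effective resistance of $l$ after deleting the far nodes, and $r_l^{L_d}$ its effective resistance after merging them into one node. The *gap* is
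$$\epsilon_{ld}=W_l\,\big(r_l^{U_d}-r_l^{L_d}\big).$$

By Rayleigh's monotonicity law, $r_l^{L_d}\le r_l\le r_l^{U_d}$, and the gap lies in $[0,1]$ and is non-increasing in $d$.

We recall its role in network design. A road $e$ with delay $a_ef_e+b_e$ corresponds to a link $l$ with $W_l=1/a_e$. An intervention of strength $u>0$ replaces $a_e$ by $a_e/(1+u)$. If the support of the Wardrop equilibrium does not change, the total travel time decreases by
$$\Delta C=\frac{a_ef_e^*\,y_e}{1/u+W_lr_l},\tag{1}$$
where $f^*$ is the equilibrium flow and $y$ is the electrical current generated by the demand [8, Theorem 1]. The algorithm of [8] replaces $r_l$ in (1) by $(r_l^{U_d}+r_l^{L_d})/2$. Its relative error is at most $u\,\epsilon_{ld}/2$ [8, Theorem 2].

**Assumption 1.** The conductances of the links of $\mathbb Z^2$ are independent and identically distributed, with values in $(0,\infty)$.

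The dual grid then satisfies Assumption 1 too, so the two grids may be exchanged in every statement.

**Problem 1.** Determine the order in $d$ of the largest and the smallest value of $\mathbb E[\epsilon_{ld}]$ over all laws allowed by Assumption 1. The law may depend on $d$.

## 3 The inverse-square law

**Theorem 1.** *There is an absolute constant $A$ such that, under Assumption 1, for every link $l$ of $\mathbb Z^2$ and every $d\ge1$,*
$$\frac1{2(2d+3)^2}\le\mathbb E[\epsilon_{ld}]\le\frac A{d^2}.$$
*Moreover, for every integer $1\le s\le d/34$ and every $x\ge0$,*
$$\mathbb P\Big(\sum_{l\in\mathcal L_s}\epsilon_{ld}>x\Big)\le Ae^{-x/A}.$$

*Proof.* See Appendix B.3. ∎

Thus the best and the worst law differ by a bounded factor. The first consequence concerns network design.

**Corollary 1.** *Let the resistor network be the box $\Lambda_n$, with conductances as in Assumption 1. Let $\mathrm{err}_l$ be the supremum, over $0<u\le\bar u$, of the relative error with which the algorithm of [8] evaluates (1) on link $l$. Then, for an absolute constant $A'$,*
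$$\frac1{|\mathcal L_n|}\sum_{l\in\mathcal L_n}\mathbb E[\mathrm{err}_l]\le A'\,\bar u\Big(\frac1{d^2}+\frac1n\Big).$$

*Proof.* If $l\in\mathcal L_{n-j-1}$ with $j\ge1$, the networks cut and shorted at distance $\min(j,d)$ are the same in $\Lambda_n$ and in $\mathbb Z^2$. The expected gap of $l$ is therefore at most $A/d^2+A/j^2$. Each value of $j$ is the largest possible one for $O(n)$ links, and the remaining $O(n)$ links have gap at most $1$. Sum over $l$ and use $\mathrm{err}_l\le\bar u\epsilon_{ld}/2$. ∎

**Remark 1.** Suppose that all streets are two-way, with delay $f/W_l$ in each direction, and that both directions are widened together. The equilibrium is then the electrical flow, and (1) holds for every $u$ by the Sherman–Morrison formula. In this case Corollary 1 bounds the error on the true gain, with no assumption on the support.

The second consequence concerns the random spanning tree $\mathcal T$, drawn with probability proportional to the product of its conductances. An *extension* of $\Lambda_n$ is a finite connected network that contains $\Lambda_n$ and has no additional links at nodes of $\Lambda_{n-1}$.

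**Corollary 2.** *Under Assumption 1, let $1\le k<n$. Given the conductances in $\Lambda_n$, let $\mathrm{TV}$ be the supremum of the total variation distance between the laws of $\mathcal T\cap\mathcal L_k$ in two extensions of $\Lambda_n$. Then $\mathbb E[\mathrm{TV}]\le A'k^2/n^2$ for an absolute constant $A'$.*

*Proof.* We may assume $k\le n/2$ and $n\ge4$. Put $d=n-k-1\ge n/4$. In every extension, $\mathcal T\cap\mathcal L_k$ stochastically dominates its counterpart in the network where all nodes outside $\Lambda_{n-1}$ are merged [17, Chapters 4 and 10]. A monotone coupling bounds the distance between these two laws by the sum of the differences of their marginals. By Kirchhoff's formula $\mathbb P(l\in\mathcal T)=W_lr_l$, this sum is at most $\sum_{l\in\mathcal L_k}\epsilon_{ld}$. Apply the triangle inequality and Theorem 1. ∎

### 3.1 On the role of Assumption 1

Invariance under the symmetries of the grid does not suffice for Theorem 1.

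**Example 1.** Give conductance $1$ to the horizontal links and $\zeta$ to the vertical ones, and let $\zeta\to0$. For a horizontal link, $r_l^{U_d}\to1$. In the shorted network $l$ lies on a cycle of $2d+3$ unit links, so $r_l^{L_d}\to(2d+2)/(2d+3)$. Hence $\epsilon_{ld}\to1/(2d+3)$. Rotating the configuration with probability $1/2$ gives, for each $d$, an invariant law with expected gap of order $1/d$.

## 4 Conductance of rectangles

Let $\Gamma(a,b)$ be the family of paths in $[0,a]\times[0,b]$ joining the left and right sides. Let $K(a,b)$ be the effective conductance between these sides inside the rectangle. It decreases in $a$ and increases in $b$.

**Theorem 2.** *For every $p\in(0,1)$ there is $\delta>0$, depending only on $p$, such that under Assumption 1, for all $n\ge1$ and $t>0$,*
$$\mathbb P\big(K(n,3n)\ge t\big)\ge p\quad\Longrightarrow\quad\mathbb P\big(K(3n,n)\ge\delta t\big)\ge\delta .$$

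*Proof.* See Appendix B.1. ∎

The proof distinguishes two regimes. If long rectangles conduct well with high probability in both grids at some smaller scales, a block argument propagates this upwards. Otherwise, by duality, short rectangles conduct *very* well with positive probability, in both grids and at all smaller scales. This margin absorbs the losses of gluing, and lets us transfer long crossings from either grid to the other.

## 5 Bound analysis

In this section the conductances are arbitrary positive numbers. Let
$$\mathcal D_n(h)=\sum_{l\in\mathcal L_n}W_l|\nabla_lh|^2 .$$
Let $\mathcal H_n$ be the space of functions on $\Lambda_n$ that are harmonic at the nodes of $\Lambda_{n-1}$, modulo constants, with squared norm $\mathcal D_n$. For $m<n$, let
$$1\ge\lambda_1(m,n)\ge\lambda_2(m,n)\ge\dots$$
be the squared singular values of the restriction map $\mathcal H_n\to\mathcal H_m$, padded with zeros. The following is the standard orthogonal decomposition of [5].

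**Proposition 1.** *If $d\ge34s$, then $\sum_{l\in\mathcal L_s}\epsilon_{ld}\le\sum_N\lambda_N(s,16s)$.*

*Proof.* Let $n=16s$ and $l\in\mathcal L_s$. No node of $\Lambda_n$ is far from $l$. By the Rayleigh and Dirichlet principles, $r_l^{U_d}$ is at most the squared norm of the functional $h\mapsto\nabla_lh$ on all functions on $\Lambda_n$ modulo constants. Likewise, $r_l^{L_d}$ is at least its squared norm on the functions vanishing outside $\Lambda_{n-1}$.

The orthogonal complement of the latter space is $\mathcal H_n$. Hence $\epsilon_{ld}\le\sum_iW_l|\nabla_lh_i|^2$ for any orthonormal basis $(h_i)$ of $\mathcal H_n$. Summing over $l$ gives $\sum_i\mathcal D_s(h_i)=\sum_N\lambda_N(s,n)$. ∎

Since $\dim\mathcal H_n=8n-1$, this already gives the rate $O(1/d)$. To reach $1/d^2$ we must show that the sum of the eigenvalues is bounded. The obstruction, visible in Example 1, is the presence of many disjoint insulating layers.

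**Definition 2 (Barrier).** Let $R$ be a non-square rectangle in either grid. A *$\tau$-barrier* is a function $\phi$ on its nodes, equal to $0$ on one short side and to $1$ on the other, such that $\sum_{l\subset R}W_l|\nabla_l\phi|^2<\tau$. Its *support* is the set of links with $\nabla_l\phi\ne0$. Let $Y_\tau(R)$ be the largest number of $\tau$-barriers with pairwise disjoint supports.

**Definition 3 (Frame).** The *frame at scale $s$* consists of eight rectangles:

- the primal rectangle $[-4s,4s]\times[3s,4s]$ and its three rotations about the origin;
- the dual rectangle $(\frac12,\frac12)+[-3s,3s]\times[2s,3s]$ and its three rotations about $(\frac12,\frac12)$.

**Theorem 3.** *Let $0<\tau\le1$, and let $k\ge1$ be an integer. Suppose that $Y_\tau(R)<k$ for the sixteen rectangles of the frames at scales $s$ and $4s$. Then, for every $d\ge34s$,*
$$\sum_{l\in\mathcal L_s}\epsilon_{ld}\le 2^{13}\,k/\tau .$$

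*Proof.* See Appendix B.2. ∎

Theorem 2 shows that, after rescaling the conductances, each rectangle has no barrier with probability bounded below. Disjoint barriers are disjoint witnesses of the complementary event, so their number has a geometric tail. This yields the upper bounds of Theorem 1.

## 6 Conclusion

On the square grid with i.i.d. conductances, the expected gap between cutting and shorting is of order $1/d^2$, whatever the law. Independent heterogeneity therefore changes the distance needed for a given expected gap by at most a constant factor.

The constant $A$ produced by the proof is very large, and its optimal value remains open. The argument uses planar duality and the symmetries of the square grid. We do not know whether a uniform rate $1/d^3$ holds on the three-dimensional grid, or how much dependence between roads can be allowed.

## Appendix A. Preliminaries on conductances and families of paths

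For a function $\rho\ge0$ on the links of one grid, put $\rho(\gamma)=\sum_{l\in\gamma}\rho_l$ and $\mathcal E(\rho)=\sum_lW_l\rho_l^2$. The *modulus* of a finite family $\Gamma$ of paths or circuits is
$$M(\Gamma)=\min\{\mathcal E(\rho):\rho(\gamma)\ge1\text{ for all }\gamma\in\Gamma\}.$$
It is a non-decreasing function of the conductances of the links used by $\Gamma$. By homogeneity, for $t>0$,
$$M(\Gamma)\ge t\iff\text{for every }\rho\text{ some }\gamma\in\Gamma\text{ has }\rho(\gamma)\le\sqrt{\mathcal E(\rho)/t}.\tag{2}$$
The modulus of all paths joining two node sets of a finite network equals the effective conductance between them [12]. In particular $M(\Gamma(a,b))=K(a,b)$. Planar duality [12] gives
$$1/K(a,b)\ \text{ has the same law as }\ K^*(b+1,a-1).\tag{3}$$

We call $\Gamma$ *$\delta$-likely at level $T$* if $\mathbb P(M(\Gamma)\ge\delta T)\ge\delta$. Within a proof, *likely* means $\delta$-likely for some $\delta>0$ that depends only on the constants fixed in the statement. It never depends on the law, the scale or the level. Assumption 1 is in force in Lemmas 1–5.

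Write $\mathrm{Ann}(z,s)=\{x\in\mathbb R^2:s<|x-z|_\infty<5s\}$. A path *crosses* this annulus if it has a node in each component of the complement.

**Lemma 1.**

*(a) Splitting. If every member of $\Gamma$ contains a member of one of $\Gamma_1,\dots,\Gamma_k$, then $M(\Gamma)\le\sum_iM(\Gamma_i)$. Hence, if $\Gamma$ is $\delta$-likely, some $\Gamma_i$ is $\delta/k$-likely at the same level.*

*(b) Gluing. Suppose that $\gamma_1\cup\dots\cup\gamma_k$ contains a member of $\Gamma$ for all choices $\gamma_i\in\Gamma_i$. If every $\Gamma_i$ is $\delta$-likely, then $\Gamma$ is $\delta^k/k^2$-likely at the same level.*

*(c) Extension. Let $a>b\ge1$, $a'\le k(a-b)$ and $b'\ge b$. If $\Gamma(a,b)$ is $\delta$-likely, then $\Gamma(a',b')$ is $\delta'(\delta,k)$-likely at the same level.*

*(d) Blocking. Suppose that every member of the primal family $\Gamma$ crosses the pairwise disjoint annuli $\mathrm{Ann}(z_i,s_i)$, $1\le i\le q$. If each $\Gamma^*(3s_i,s_i)$ is $\delta$-likely at level $T$, then for some $\beta=\beta(\delta)>0$,*
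$$\mathbb P\big(M(\Gamma)>1/(\beta T)\big)\le(1-\beta)^q .$$

*Proof.* (a) Take the pointwise maximum of the optimal functions $\rho$, and use a union bound.

(b) By (2), $M(\Gamma)\ge k^{-2}\min_iM(\Gamma_i)$. The events $\{M(\Gamma_i)\ge\delta T\}$ are increasing, hence positively correlated by Harris' inequality.

(c) Glue horizontal crossings of the rectangles $[i(a-b),i(a-b)+a]\times[0,b]$, $0\le i<k$, with vertical crossings of the squares in which consecutive rectangles overlap.

(d) Let $\mathcal O_i$ be the family of dual circuits in the $i$-th annulus that surround its hole. Choose a dual node $z'$ with $|z'-z_i|_\infty\le\frac12$. Long crossings of the four $6s_i\times s_i$ rectangles forming $\{2s_i\le|x-z'|_\infty\le3s_i\}$ contain a member of $\mathcal O_i$. By (b) and (c), $\mathcal O_i$ is $\beta$-likely at level $T$.

Work in a box containing $\Gamma$ and a neighbourhood of the annuli. Let $\kappa_i\ge M(\Gamma)$ be the effective conductance between the nodes in the hole and those outside the $i$-th annulus. The unit current $\theta$ between these sets has flux $1$ through every circuit of $\mathcal O_i$. Taking $\rho_{l^*}=|\theta_l|$ gives
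$$M(\mathcal O_i)\le\sum_l\theta_l^2/W_l=1/\kappa_i .$$
So $M(\Gamma)\le1/M(\mathcal O_i)$ for every $i$, and the variables $M(\mathcal O_i)$ are independent. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 2

**Lemma 2.** *For every $p\in(0,1)$ there is $\eta\in(0,1/3)$ with the following property. If $\mathbb P(K(3m,m)\ge t)\ge1-\eta$, then for every integer $L\ge1$,*
$$\mathbb P\big(K(13Lm,Lm)\ge10^{-4}t\big)>1-p .$$

*Proof.* Let $h=\lceil L/2\rceil$, and consider the coarse grid $\{0,\dots,7L\}\times\{0,\dots,h-1\}$. Associate to a coarse node $v$ the square $2mv+[0,m]^2$, and to a coarse link $b$ the convex hull $R_b$ of its two squares.

Call $b$ *open* if three families have modulus at least $t$: the long crossings of $R_b$, and the transverse crossings of each end square. A coarse link is closed with probability at most $3\eta$. Coarse links with no common node have disjoint rectangles, hence independent states.

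A minimal cut between the left and right columns is a dual path with $\ell\ge h$ links. There are at most $7L\,3^\ell\le14\ell\,3^\ell$ such paths. If at least half the links of a cut are closed, it contains at least $\ell/14$ closed links of which no two share a node. The probability that this happens for some cut is at most
$$\sum_{\ell\ge1}14\ell\,6^\ell(3\eta)^{\ell/14},$$
which is less than $p$ for small $\eta$. Otherwise Menger's theorem gives at least $L/4$ link-disjoint open left–right coarse paths.

Suppose that this is the case, and let $\rho$ give length at least $1$ to every member of $\Gamma(13Lm,Lm)$. Let $\mathcal E_b$ be its energy in $R_b$. By (2), every open $R_b$ contains a connected subgraph of length at most $3\sqrt{\mathcal E_b/t}$ that crosses both end squares in both directions. Along an open coarse path these subgraphs meet consecutively, so their union contains a member of $\Gamma(13Lm,Lm)$.

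There are at most $16L^2$ coarse links, and each link of $\mathbb Z^2$ lies in at most four rectangles $R_b$. By Cauchy–Schwarz,
$$\frac L4\le3\sum_b\sqrt{\mathcal E_b/t}\le24L\sqrt{\mathcal E(\rho)/t}.$$
Thus $\mathcal E(\rho)\ge t/96^2\ge10^{-4}t$. ∎

The next lemma transfers long crossings from one grid to the other.

**Lemma 3.** *For all $\delta,\eta\in(0,1)$ there are a power $L$ of $4$ and constants $B_1\ge1$, $\delta'>0$ with the following property. Suppose that $\Gamma^*(3m,m)$ is $\delta$-likely at level $1$, and that $\mathbb P(K(Lm,3Lm)\ge B)\ge\eta$ for some $B\ge B_1$. Then $\Gamma(3Lm,Lm)$ is $\delta'$-likely at level $B$.*

*Proof.* Put $s=Lm$ and $q=\lfloor L/32\rfloor$. Consider the bottom-to-top crossings of $[0,3s]\times[0,s]$ that meet the bottom only at their first node. Their modulus has the law of $K(s,3s)$.

Let $I_i=[im,(i+1)m-1]$. For such a path and $0\le k\le q$, define $b_k\in\{0,\dots,3L\}$ by requiring that its first node at height $32km$ has abscissa in $I_{b_k}$. Call the path *straight* if $|b_k-b_0|\le1$ for all $k$.

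A straight path crosses the $q$ disjoint annuli $\mathrm{Ann}((b_0m,32km),2m)$, $1\le k\le q$. By Lemma 1(c),(d), there is $\beta=\beta(\delta)$ such that the straight paths with a given $b_0$ have modulus at most $1/\beta$, except with probability at most $(1-\beta)^q$. Choose $L$ so that $(3L+1)(1-\beta)^q\le\eta/2$, and put $B_1=2(3L+1)/\beta$. By splitting, the non-straight paths have modulus at least $B/2$ with probability at least $\eta/2$.

Split these paths according to a triple $(k,b_0,b_k)$ with $|b_k-b_0|\ge2$, and stop them on first reaching height $h=32km$. After a reflection and a translation, we obtain $b\ge2$ and a family $\Pi_0$, likely at level $B$, of paths in the strip $0\le y\le h$ from $I_0\times\{0\}$ to $I_b\times\{h\}$.

Let $\Pi_i$ be the translate of $\Pi_0$ by $(im,0)$, and let $\Pi_i'$ be the image of $\Pi_i$ under $y\mapsto h-y$. Every member of $\Pi_i'$ meets every member of $\Pi_i$ and of $\Pi_{i+1}$, because their endpoints are in opposite orders on the two sides of the strip. Gluing these families for $0\le i\le3L$ yields a long crossing of $[m,m+3s]\times[0,s]$. ∎

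From now on write $\Gamma_j=\Gamma(3\cdot4^j,4^j)$.

**Lemma 4.** *There is an absolute $\delta_1>0$ such that one can assign to each $j\ge0$ a grid $\sigma_j$, primal or dual, and a number $x_j\in[0,j+1]$, with these properties.*

*(i) Grid $\sigma_j$ has a family of paths, $\frac18$-likely at level $1$, that start within $\ell^\infty$-distance $4^{x_j}$ of a fixed node and reach distance $2\cdot4^j$ from it.*

*(ii) If $i<j$, $\sigma_i=\sigma_j$ and $x_j\le x_i+6$, then $\Gamma_{j+1}$ is $\delta_1$-likely at level $1$ in grid $\sigma_j$.*

*Proof.* Let $S=4^j$. By (3), $\mathbb P(K(2S,2S)\ge1)\ge\frac12$ in at least one grid. Let $\sigma_j$ be such a grid, and use coordinates centred at one of its nodes.

Let $V_j[\alpha,\alpha']$ be the family of bottom-to-top crossings of $[-S,S]\times[0,2S]$ that start in $[\alpha,\alpha']\times\{0\}$. By splitting and symmetry, $V_j[0,S]$ is $\frac14$-likely at level $1$. Let $\alpha_j\in[0,S]$ be the least integer for which $V_j[0,\alpha_j]$ is $\frac18$-likely. By minimality and splitting, $V_j[\alpha_j,S]$ is also $\frac18$-likely. Put $x_j=\log_4(\alpha_j+1)$. The family $V_j[0,\alpha_j]$ proves (i).

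For (ii), let $s=4^i\le S/4$. The integers of $[0,\alpha_j]$ are covered by at most $4^6$ translates of $[0,\alpha_i]$. Hence, for some $z\in[-S,0]$, the family $\Pi$ of bottom-to-top crossings of $[z-S,z+S]\times[0,2S]$ that start in $[0,\alpha_i]\times\{0\}$ is likely. So is its mirror image $\Pi'$ in the line $y=s$.

In the square $[-s,s]\times[0,2s]$, take one path from each of five likely families: $V_i[\alpha_i,s]$, its three images under the reflections in $x=0$ and $y=s$, and the left–right crossings. Their union $X$ is connected. It contains a path in the square from $[-s,-\alpha_i]\times\{0\}$ to $[\alpha_i,s]\times\{0\}$.

A member of $\Pi$ starts weakly between the endpoints of this path, stays in $y\ge0$ and rises above the square. It therefore meets $X$, and symmetrically so does every member of $\Pi'$. The union of the seven paths joins height $2s-2S$ to height $2S$ inside a fixed vertical strip of width $2S+s$. By gluing, $\Gamma(7S/2,9S/4)$ is likely. By extension, so is $\Gamma(12S,4S)=\Gamma_{j+1}$. ∎

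**Lemma 5.** *For every $\eta\in(0,1)$ there are $B_0\ge1$ and $\delta>0$ with the following property. Suppose that $B\ge B_0$ and that, in both grids,*
$$\mathbb P\big(K(4^j,3\cdot4^j)\ge B\big)\ge\eta\qquad\text{for }0\le j\le J.$$
*Then $\Gamma_J$ is $\delta$-likely at level $B$.*

*Proof.* Call $j$ *good* if $\Gamma_{j+1}$ is $\delta_1$-likely at level $1$ in at least one grid. All constants below depend only on $\eta$.

*Step 1. For large $B_0$ there are $r$ and $\delta_2$ such that, for every good $j\le J-r$, the family $\Gamma_{j+r}$ is $\delta_2$-likely at level $B$ in both grids.*

Lemma 3 transfers the long crossings to the other grid, at level $B$ and at a scale larger by a fixed factor. Since $B\ge1$, these crossings are also likely at level $1$. A second application transfers them back, at level $B$. Extension brings the two conclusions to a common scale.

*Step 2. There is an integer $Q$ such that $[x_j,j]$ contains at most $Q$ good integers, for every $j\le J$.*

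Keep every second good $i$ in $[x_j,j-r-1]$, and let $q$ be the number kept. The annuli $\mathrm{Ann}(o,4^{i+r})$ around the fixed node $o$ of Lemma 4(i) are disjoint, and every path of that family crosses them. By Step 1 and blocking, the modulus of the family exceeds $1/(\beta B)$ with probability at most $(1-\beta)^q$, where $\beta=\beta(\delta_2)$. If $B_0>8/\beta$, it follows that $\frac18\le(1-\beta)^q$. This bounds $q$, and $[x_j,j]$ contains at most $2q+r+1$ good integers.

*Step 3. Any $3Q+7$ consecutive integers of $[0,J]$ include a good one.*

Let $I$ be a longest block of consecutive integers in $[0,J]$ with at most $Q$ good elements, and put $G=|I|$. By Step 2, $x_j\ge j-G$ for all $j\le J$. Hence the numbers $x_j$, $j\in I$, lie in an interval of length $2G$.

At least $(G-Q)/2$ elements of $I$ are not good and share the same grid $\sigma_j$. By Lemma 4(ii), their values $x_j$ increase by more than $6$ from each to the next. Thus
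$$6\Big(\frac{G-Q}2-1\Big)\le2G,\qquad\text{that is,}\qquad G\le3Q+6 .$$

*Step 4. Conclusion.*

If $J\ge r+3Q+6$, there is a good $j$ with $0\le J-r-j\le3Q+6$. Step 1 and extension finish the proof. Otherwise $J$ is bounded. Since $K(1,3)$ is a sum of four conductances, a single link is $\eta/4$-likely at level $B$. Glue $3\cdot4^J$ links in a row. ∎

*Proof of Theorem 2.* The case $n=1$ follows as in Step 4. For $n\ge2$, choose $s=4^J$ with $s<n\le4s$, and take $\eta=\eta(p)$ from Lemma 2.

Let $w$ be the largest number such that $\mathbb P(K(3\cdot4^j,4^j)\ge w)\ge1-\eta$ for some $0\le j\le J$. Define $w^*$ in the same way on the dual grid. Multiplying all conductances by a constant multiplies $w$ and $t$ by that constant, and divides $w^*$ by it. We may therefore assume $w=w^*$. Put $B=1/(2w)$.

We have $K(n,3n)\le K(s+1,13s-1)$, and the reciprocal of the right side has the law of $K^*(13s,s)$. By Lemma 2, $K(n,3n)\le10^4/w$ with probability greater than $1-p$. The hypothesis of the theorem then forces $t\le10^4/w=2\cdot10^4B$. By extension, it suffices to show that $\Gamma_J$ is likely at level $B$.

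If $B\le B_0(\eta)$, this follows from Lemma 2 on the primal grid, because $w\ge B/(2B_0^2)$.

If $B>B_0(\eta)$, the maximality of $w$ gives $\mathbb P(K(3\cdot4^j,4^j)<2w)>\eta$ in both grids for all $j\le J$. By (3) and monotonicity, $\mathbb P(K(4^j,3\cdot4^j)\ge B)\ge\eta$ in both grids, and Lemma 5 applies. ∎

### B.2 Proof of Theorem 3

**Lemma 6.** *Suppose that $Y_\tau(R)<k$, and let $\rho$ be a function on the links of $R$ with values in $[0,1]$. Then some path $\gamma$ joining the short sides of $R$ satisfies*
$$\rho(\gamma)\le2k+2\sqrt{k\,\mathcal E(\rho)/\tau}.$$

*Proof.* Let $\phi$ be the $\rho$-distance in $R$ from one short side, and let $\ell$ be its minimum on the other. If the claim fails, then
$$h:=\frac{\ell}{2k}-1>\sqrt{\frac{\mathcal E(\rho)}{k\tau}}.$$
For $0\le i<2k$, define
$$\phi_i=\min\big\{1,\ (\phi-i(h+1))_+/h\big\}.$$
Each $\phi_i$ is $0$ on the first side and $1$ on the second. The ranges of $\phi$ over which different $\phi_i$ vary are separated by intervals of length $1$, while $|\nabla_l\phi|\le\rho_l\le1$. Hence the supports of the $\phi_i$ are disjoint, and their total energy is at most $\mathcal E(\rho)/h^2<k\tau$. At least $k$ of them are therefore $\tau$-barriers, a contradiction. ∎

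**Lemma 7.** *If $\tau\le1$ and $Y_\tau(R)<k$ for all rectangles of the frame at scale $s$, then for every $N\ge1$,*
$$\lambda_N(s,4s)\le\frac{2^{11}k}{\tau N}.$$

*Proof.* We may assume $68k\le N\le\dim\mathcal H_{4s}$, since otherwise the bound is trivial. Let $h_1,\dots,h_N$ represent the first $N$ orthonormal singular vectors in $\mathcal H_{4s}$. Set $F=(h_1,\dots,h_N):\Lambda_{4s}\to\mathbb R^N$. Then $\mathcal D_{4s}(F)=N$, and every orthogonal projection $P$ of $\mathbb R^N$ satisfies
$$\mathcal D_s(PF)=\operatorname{tr}\big(P\operatorname{diag}(\lambda_1,\dots,\lambda_N)\big)\ge\lambda_N\operatorname{rank}P.\tag{4}$$

Put $\theta=64\sqrt{k/(\tau N)}$, and for $l\in\mathcal L_{4s}$ define
$$\rho_l=\min\{1,|\nabla_lF|/\theta\},\qquad\rho^*_{l^*}=\min\{1,W_l|\nabla_lF|/\theta\}.$$
Each has energy at most $N/\theta^2$ in its own grid. By Lemma 6, every rectangle of the frame has a long crossing of length at most $2k+N/32$. These crossings contain a simple primal circuit $\gamma$ and a simple dual circuit $\gamma^*$ with
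$$\rho(\gamma),\ \rho^*(\gamma^*)\le8k+N/8\le N/4 .$$
Every node of $\Lambda_{3s}$ lies on or inside $\gamma$. The set $Z$ of primal nodes inside $\gamma^*$ satisfies $\Lambda_s\subset Z\subset\Lambda_{3s}$.

Walk once along $\gamma$. Mark the starting node, and mark a new node whenever the $\rho$-length since the previous mark is at least $1$. This marks at most $8k+N/8+1$ nodes. Every node $x$ of $\gamma$ is joined to a marked node $x'$ by an arc of length less than $1$. No link of that arc has $\rho_l=1$, so $|F(x)-F(x')|<\theta$.

Let $P$ project onto the orthogonal complement of the span of

- the values of $F$ at the marked nodes;
- the increments $\nabla_lF$ for those $l^*\in\gamma^*$ with $\rho^*_{l^*}=1$.

There are at most $16k+N/4+1\le N/2$ such vectors, so $\operatorname{rank}P\ge N/2$.

We have $|PF|\le\theta$ on $\gamma$. Since $|PF|$ is subharmonic inside $\gamma$, the same bound holds on $Z$. By construction, $W_l|P\nabla_lF|\le\theta\rho^*_{l^*}$ for every $l^*\in\gamma^*$. The links leaving $Z$ are exactly those crossed by $\gamma^*$, so summation by parts on $Z$ gives
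$$\mathcal D_s(PF)\le\sum_{\substack{l=\{x,y\}\\x\in Z,\ y\notin Z}}W_l\,\big\langle PF(x),PF(y)-PF(x)\big\rangle\le\theta^2\rho^*(\gamma^*)\le\frac{\theta^2N}4 .$$
With (4), this yields $\lambda_N\le\theta^2/2=2^{11}k/(\tau N)$. ∎

*Proof of Theorem 3.* Put $D=2^{11}k/\tau$. The restriction $\mathcal H_{16s}\to\mathcal H_s$ factors through $\mathcal H_{4s}$. The $(2N-1)$-th singular value of a product is at most the product of the $N$-th singular values of its factors [14, Theorem 3.3.16]. Lemma 7 at scales $s$ and $4s$ therefore gives
$$\lambda_{2N}(s,16s)\le\lambda_{2N-1}(s,16s)\le\min\{1,D^2/N^2\}.$$
By Proposition 1,
$$\sum_{l\in\mathcal L_s}\epsilon_{ld}\le2\int_0^\infty\min\{1,D^2/x^2\}\,dx=4D=2^{13}k/\tau.\qquad∎$$

### B.3 Proof of Theorem 1

*Upper bounds.* The sum $X=\sum_{l\in\mathcal L_s}\epsilon_{ld}$ is a continuous function of finitely many conductances. By approximation, it suffices to prove the tail bound for laws with finite support. Since $X$ is unchanged when all conductances are multiplied by a constant, we may also assume that $1$ is a median of $K(s,s)$.

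By (3) and monotonicity, $\mathbb P(K(s,3s)\ge1)\ge\frac12$ in both grids. Theorem 2 and Lemma 1(c) then give an absolute $\tau\in(0,1)$ with the following property. For each of the sixteen rectangles $R$ in Theorem 3, the event
$$E_R=\{\text{the conductance between the short sides of }R\text{ is less than }\tau\}$$
has probability at most $1-\tau$.

By the Dirichlet principle, a $\tau$-barrier certifies $E_R$ using only the conductances on its support. Thus $Y_\tau(R)\ge k$ implies that $E_R$ has $k$ certificates on disjoint sets of links. The van den Berg–Kesten–Reimer inequality [20] states that, on a finite product probability space, the probability that events occur with disjoint certificates is at most the product of their probabilities. Hence $\mathbb P(Y_\tau(R)\ge k)\le(1-\tau)^k$. By Theorem 3,
$$\mathbb P\big(X>2^{13}k/\tau\big)\le16(1-\tau)^k\qquad(k\ge1).$$

This proves the tail bound, and bounds $\mathbb E[X]$ by an absolute constant. All the gaps $\epsilon_{ld}$ have the same law, and $|\mathcal L_s|\ge8s^2$. Taking $s=\lfloor d/34\rfloor$ gives $\mathbb E[\epsilon_{ld}]\le A/d^2$ for $d\ge34$. For $d<34$, use $\epsilon_{ld}\le1$.

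*Lower bound.* Place i.i.d. conductances with the same law on the torus $(\mathbb Z/n\mathbb Z)^2$, where $n\ge2d+3$. The networks cut and shorted at distance $d$ from a link have the same law there as in $\mathbb Z^2$.

Foster's identity [17] states that $\sum_lW_lr_l$ equals the number of nodes minus one in every finite connected network. The torus has $n^2$ nodes and $2n^2$ equivalent links. By Rayleigh's law,
$$\mathbb E\big[W_lr_l^{L_d}\big]\le\frac{n^2-1}{2n^2}\le\mathbb E\big[W_lr_l^{U_d}\big].$$
Take $n=2d+3$ in the first inequality and let $n\to\infty$ in the second. Subtracting gives
$$\mathbb E[\epsilon_{ld}]\ge\frac1{2(2d+3)^2}.\qquad∎$$
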